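# Rank R Is Worth R² Random Directions: From Intrinsic Dimension to Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adapters make it possible to fine-tune large models with little memory. Their usual justification is that fine-tuning has low *intrinsic dimension*, meaning that it succeeds inside a small random subspace of the weights. However, the matrices in such a subspace typically have high rank, and the analysis of Random Subspace Adaptation (ROSA) shows that a rank constraint can be costly.

In this work we prove that, for every convex loss, low intrinsic dimension does imply low rank, with a quadratic gain. If a random $s$-dimensional subspace reaches a given loss with probability $1/2$, then so does an update of the $L$ weight matrices whose ranks satisfy $r_1^2+\dots+r_L^2=O(s+L)$. The bound has no logarithmic factor and does not depend on the layer sizes, the amount of data or the conditioning. It is optimal up to a constant for $s\ge L$. Geometrically, we show that a closed convex set of matrices with Gaussian measure $e^{-s}$ contains a matrix of rank $O(1+\sqrt s)$.

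We then determine how ROSA exchanges memory for speed beyond linear regression. For quadratic losses on $n\times n$ layers with Hessian eigenvalues $j^{-\alpha}$, $\alpha>1$, the worst-case number of rounds at average rank $R$ is $\Theta((n/R)^{2\alpha})$.

## 1 Introduction

Fine-tuning a large pre-trained model takes far more memory than running it. The standard remedy is LoRA (Hu et al., 2022), which restricts the update of each weight matrix to low rank. LoRA was motivated by the experiments of Li et al. (2018) and Aghajanyan et al. (2021), in which models were trained successfully inside random subspaces of small dimension. From this low intrinsic dimension, Hu et al. hypothesized a low intrinsic rank.

The implication is not obvious. A random subspace ignores the matrix structure of the weights, so the solution found in it has no reason to be close to a low-rank matrix. Hameed et al. (2024) question the low-rank hypothesis and prove that LoRA has an unavoidable bias on linear regression. Their method, ROSA, removes the bias by repeatedly training and merging rank-$R$ adapters. With exact inner solves, it fits a residual of rank $r$ in $\lceil r/R\rceil$ rounds. Their proof depends on the closed form of reduced-rank regression, and it leaves two questions open for other losses. How much can one low-rank adapter achieve? How many rounds does a smaller adapter cost?

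In this work, we answer both questions by comparing a low-rank adapter with a dense random subspace. For every convex loss and every starting point, rank $R$ is worth a constant times $R^2$ random directions. An average rank of $R$ over $L$ layers is worth a constant times $LR^2$. Convex losses include the training and population losses of linearized networks, and no smoothness is required.

Our contributions are:

- Proving that intrinsic rank is at most a constant times the square root of intrinsic dimension, with the optimal dependence on the number of layers (Theorem 1, Corollary 1 and Proposition 2).
- Giving a single convex program that attains the square-root bound by combining a frozen random factor with a learned low-rank part (Theorem 2).
- Showing that an exact ROSA round has the guarantee of a damped Newton step on all the weights, with a lower bound that matches for power-law spectra (Theorem 3).
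- Showing that, for smooth losses, sampling both factors at random already gives such a guarantee (Theorem 4).

## 2 Related Work

**Intrinsic dimension:** Larsen et al. (2022) explain the threshold dimension of random-subspace training through Gaussian width; see also Cheng et al. (2026). For convex cones the threshold is a statistical dimension (Amelunxen et al., 2014). Our Proposition 1 is a standard consequence of this theory. The new step is from Gaussian width to rank.

**Existence of low-rank solutions:** A feasible semidefinite program with $N$ linear constraints has a solution of rank $O(\sqrt N)$ (Barvinok, 1995; Pataki, 1998). The closest work to ours is Jang et al. (2024), who deduce that a linearized network with $N$ scalar training outputs has an optimal update of rank $O(\sqrt N)$. Nguyen-Chi et al. (2026) bound the rank through bottleneck dimensions, and Zeng and Lee (2024) through the discrepancy between the frozen and target models. Malladi et al. (2023) obtain approximate guarantees from the Johnson–Lindenstrauss lemma.

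The Barvinok–Pataki argument counts dimensions, so it needs directions along which the loss is exactly constant. It gives nothing once $N$ exceeds the number of weights. For unregularized losses we replace $N$ by the intrinsic dimension, which is at most $N$ and can stay bounded as $N\to\infty$. To our knowledge, no such bound was known for general convex sets.

**Train-and-merge methods:** ReLoRA (Lialin et al., 2024) and Chain of LoRA (Xia et al., 2024) merge adapters as ROSA does. Malinovsky et al. (2024) freeze one random factor in each round and obtain $O((n/R)\kappa\log(1/\varepsilon))$ rounds for condition number $\kappa$. Our round bounds do not involve the largest Hessian eigenvalues at all.

**Sketching:** The link between unstructured random subspaces and damped Newton steps appears in Mutný et al. (2020) and Dereziński and Rebrova (2024). Amsel et al. (2025) show that two-sided matrix-vector queries can be quadratically more efficient than one-sided ones for learning structured matrices. Theorem 4 exhibits a related effect in optimization.

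## 3 Method

Section 3.1 introduces the setting and the algorithm. Section 3.2 states the guarantees.

### 3.1 Adapters with a Random Part and a Learned Part

The weights $W=(W_1,\dots,W_L)$ lie in $\mathcal W=\prod_l\mathbb R^{m_l\times n_l}$, which has dimension $D$. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The symbol $\Gamma$ denotes a standard Gaussian element of $\mathcal W$. The letters $c,C,C_0,C_1,C_2$ denote positive absolute constants.

Following the analysis of Hameed et al. (2024), an *exact round* replaces $W$ by $W+Z$, where $Z$ minimizes the loss $f(W+Z)$ under a rank constraint. The first exact round is the best that LoRA can do.

For a convex loss and a target value $\ell$, the successful updates form the closed convex set
$$K=\{Z: f(W+Z)\le \ell\}.$$
For any nonempty convex set $K$, define its dual cone and the Gaussian width of that cone by
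$$K^*=\{Y:\langle Y,Z\rangle\ge0\ \text{ for all } Z\in K\},\qquad w(K)=\mathbb E\max_{Y\in K^*,\ \|Y\|\le1}\langle Y,\Gamma\rangle .$$
A large set has a small dual cone. The quantity $w(K)^2$ plays the role of the intrinsic dimension.

Algorithm 1 finds a low-rank point of $K$ for a single $m\times n$ matrix.

> **Algorithm 1**
>
> **Input:** weights $W$, convex loss $f$, target $\ell$, rank parameter $R$.
>
> 1. Sample $V\in\mathbb R^{n\times R}$ with independent standard Gaussian entries.
> 2. Minimize $\|M\|_*$ over $A\in\mathbb R^{m\times R}$ and $M\in\mathbb R^{m\times n}$, subject to $f(W+AV^\top+M)\le\ell$.
> 3. Merge: $W\leftarrow W+AV^\top+M$.

The nuclear norm is the penalty that weight decay places on a factorized adapter. The coefficients $A$ of the random factor are not penalized.

Several layers can be *stacked* as the diagonal blocks of one large matrix, whose other blocks the loss ignores. The dual cone then consists of block-diagonal matrices, so $w(K)$ is unchanged. The rank of each block is at most the rank of the large matrix.

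### 3.2 Theoretical Analysis

We first record two ways to certify that $w(K)$ is small.

**Proposition 1.** *Let $K$ be closed and convex with $0\notin K$, and let $p>0$. Then $w(K)\le\sqrt s+\sqrt{2\ln(1/p)}$ under either of the following conditions.*

*(a) A uniformly random $s$-dimensional subspace meets $K$ with probability at least $p$.*

*(b) For some $\Delta$ and $\sigma>0$ with $\|\Delta\|^2/\sigma^2\le s$, we have $\Delta+\sigma\Gamma\in K$ with probability at least $p$.*

*Proof.* See Appendix A.1. ∎

Our main result converts width into rank.

**Theorem 1.** *Every nonempty convex set $K\subseteq\mathcal W$ contains a point $Z$ with*
$$\sum_{l=1}^L\operatorname{rank}(Z_l)^2\le C\,\big(w(K)^2+L\big).$$

*Proof.* See Appendices A.2 and A.3. ∎

The proof looks for a point of $K$ together with a dual certificate $Y\in K^*$. The point can have high rank only if $Y$ has many comparable singular values and also annihilates many random vectors. For a fixed $Y$, doing this even approximately with $R$ singular values and $R$ vectors has probability $e^{-\Omega(R^2)}$. A cone of width much less than $R$ is too small to contain such a $Y$. A fixed-point argument distributes the random vectors among the layers.

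**Corollary 1.** *Let $f$ be convex and $s\ge1$. Suppose that, with probability at least $p$, a uniformly random $s$-dimensional subspace contains an update with loss at most $\ell$. Put $s'=s+\ln(1/p)$. Then:*

*(i) some update with loss at most $\ell$ has $\sum_l\operatorname{rank}(Z_l)^2\le C(s'+L)$, and hence average rank $O(1+\sqrt{s'/L})$;*

*(ii) some update with loss at most $\ell$ has rank at most $C\sqrt{s'}$ in every layer.*

*The same conclusions hold if $f(W+\Delta+\sigma\Gamma)\le\ell$ with probability at least $p$, where $\|\Delta\|^2/\sigma^2\le s$.*

*Proof.* If $0\in K$, take $Z=0$. Otherwise, combine Proposition 1 with Theorem 1. The bound on the average rank follows from Cauchy–Schwarz. For (ii), stack the layers first. ∎

**Proposition 2.** *Let $r_l\le\min(m_l,n_l)$ and $s=\sum_l r_l^2\ge 1$. There is a convex quadratic loss for which a random $s$-dimensional subspace reaches zero loss almost surely, and every zero-loss update has $\operatorname{rank}(Z_l)\ge r_l$ for all $l$.*

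*Proof.* Take the sum over $l$ of the squared distance between the leading $r_l\times r_l$ block of $Z_l$ and the identity. These blocks have $s$ entries in total, so a random $s$-dimensional subspace almost surely realizes every value of them. ∎

Thus (ii) is optimal up to a constant, and so is (i) when $s\ge L$. Corollary 1 has three further consequences.

First, the target loss is met exactly, and the starting point is arbitrary. Once $R$ exceeds an absolute constant, every exact round of rank $R$ is at least as good as the median dense random subspace of dimension $\lfloor cR^2\rfloor$ through the same point.

Second, robustness to noise implies low rank. If a full fine-tuning update $\Delta$ still meets the target with probability $1/2$ under weight noise of size $\sigma$, then rank $O(1+\|\Delta\|/\sigma)$ meets the target. The singular values of $\Delta$ need not decay. The case $\Delta=0$ gives the statement about Gaussian measure in the abstract.

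Third, the success probability may be exponentially small, which allows some nonconvexity. If a sublevel set is a union of $N$ closed convex sets and is hit with probability $p$, then one piece is hit with probability at least $p/N$. The conclusions therefore hold with $s'+\ln N$ in place of $s'$.

Part (ii) of the corollary is constructive.

**Theorem 2.** *If $R\ge C(w(K)+1)$, then with probability at least $0.99$ every optimal solution in Algorithm 1 has $\operatorname{rank}(M)<R$. The merged update then has rank less than $2R$.*

*Proof.* See Appendix A.4. ∎

We now turn to ranks that are too small to reach the target in one round. Let $H$ be a positive semidefinite operator on $\mathcal W$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$, and write $\|Z\|_H^2=\langle Z,HZ\rangle$. We call a loss, convex or not, *$H$-smooth at $W$* if
$$f(W+Z)\le f(W)+\langle G,Z\rangle+\tfrac12\|Z\|_H^2\quad\text{for all }Z,\qquad\text{where } G=\nabla f(W). \tag{1}$$
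Fix an integer $k\ge1$ and a damping parameter $\tau>0$ with
$$\tau\ge\frac1k\sum_{j>k}\lambda_j . \tag{2}$$

**Theorem 3.** *(i) If $f$ is $H$-smooth at $W$, there is an update with $\sum_l\operatorname{rank}(Z_l)^2\le C(k+L)$ and*
$$f(W+Z)\le f(W)-\tfrac12\big\langle G,(H+\tau I)^{-1}G\big\rangle .$$
*In particular, let $f(W)=\frac12\|W-W^\star\|_H^2$ with $\mu=\lambda_D>0$. Exact rounds with this rank budget reach loss $\varepsilon f(W^{(0)})$ within $\lceil(1+\tau/\mu)\ln(1/\varepsilon)\rceil$ rounds.*

*(ii) Let all layers be $n\times n$, and let $1\le R\le n/2$. For every spectrum $\lambda_1\ge\dots\ge\lambda_D=\mu>0$, there are a quadratic loss of this form with that spectrum and a starting point $W^{(0)}$ with the following property. Every sequence $W^{(t+1)}=W^{(t)}+Z^{(t)}$ satisfying*
$$\sum_l\operatorname{rank}(Z^{(t)}_l)\le LR\qquad\text{and}\qquad\langle\nabla f(W^{(t+1)}),Z^{(t)}\rangle\le0$$
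*needs at least $\lambda_{4LR^2}/(4\mu)$ rounds to reach loss $f(W^{(0)})/4$.*

*Proof.* See Appendix A.5. ∎

The second condition in (ii) says that a round does not overshoot the minimum along its own direction. It holds whenever the round minimizes the loss over a family of adapters that is closed under scaling. The lower bound therefore covers every rule for selecting subspaces, whether random, greedy or based on singular vectors.

## 4 Examples

This section applies the results to explicit losses and examines the role of each ingredient. All examples are analytic.

### 4.1 Synthetic Losses

**Classification with a margin.** Let $X_1,\dots,X_N$ be the label-signed features of a linearized classifier, with $\|X_i\|\le1$. Suppose that a unit-norm update $\Delta$ has $\langle X_i,\Delta\rangle\ge\gamma>0$ for all $i$. Take $\sigma^{-2}=8\ln(2N)/\gamma^2$. By a union bound, $\Delta+\sigma\Gamma$ scores at least $\gamma/2$ on every example with probability at least $1/2$. Hence an update of rank $O(\sqrt{\ln 2N}/\gamma)$ classifies every example correctly. Counting constraints gives rank $O(\sqrt N)$, and a Johnson–Lindenstrauss projection gives $O(\ln(2N)/\gamma^2)$.

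**Power-law curvature.** Take $L$ layers of size $n\times n$ and $\lambda_j=j^{-\alpha}$ with fixed $\alpha>1$, so that $\mu=(Ln^2)^{-\alpha}$. Let $C\le R\le n/2$. We apply Theorem 3(i) with $k=\lfloor cLR^2\rfloor$ and $\tau=k^{-\alpha}/(\alpha-1)$. The resulting updates have average rank at most $R$. Together with part (ii), this shows that the number of exact rounds needed to divide the loss by four is
$$\Theta\big((n/R)^{2\alpha}\big)$$
in the worst case over eigenvectors and starting points.

For linear regression, the guarantee of Hameed et al. (2024) scales as $1/R$. Here the number of rounds scales as $1/R^{2\alpha}$, so memory has more than quadratic returns. For $L=1$, the bound of Malinovsky et al. (2024) is $O(n^{2\alpha+1}/R)$.

### 4.2 Which ingredients are needed?

**The random factor.** Let $\Delta=I_n/\sqrt n$, and let $K$ be the Euclidean ball around $\Delta$ of radius $\rho=\sqrt{1-n^{-2}}$. A unit vector in $K^*$ has a component of norm at most $1/n$ orthogonal to $\Delta$, so $w(K)\le2$. On $K$ we have $\|Z\|_*\ge\operatorname{tr}Z\ge\sqrt n(1-\rho)$, with equality throughout only at $(1-\rho)\Delta$. Nuclear-norm minimization alone therefore returns rank $n$, while Algorithm 1 returns rank $O(1)$.

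**The learned part.** Let $K=\{Z\in\mathbb R^{n\times n}:\|Z-e_1e_1^\top\|_{\rm op}\le1/2\}$. A unit vector $Y\in K^*$ has $\|Y\|_*\le2$, so $w(K)\le2\,\mathbb E\|\Gamma\|_{\rm op}\le4\sqrt n$.

Now let $U,V\in\mathbb R^{n\times R}$ be Gaussian, and let $P,Q$ project onto the orthogonal complements of their ranges. Every $Z=UB+AV^\top$ has $PZQ=0$, so $\|Z-e_1e_1^\top\|_{\rm op}\ge\|Pe_1\|\|Qe_1\|$. By Markov's inequality, these adapters meet $K$ with probability at most $4R/n$. Random factors alone can thus require rank of order $w(K)^2$.

**Convexity.** Almost every line through the origin meets the set of square matrices whose singular values are all at least $1$. This set contains no rank-deficient matrix. Some assumption on the sublevel set is therefore necessary.

### 4.3 Sampling both factors at random

ROSA starts each round with both factors nonzero. To first order, an adapter initialized at $UV^\top$ produces updates of the form $UB+AV^\top$. For smooth losses, this linear family suffices even when $U$ and $V$ are independent of the task.

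**Theorem 4.** *Let $f$ be continuous and $H$-smooth at $W$, let $k$ and $\tau$ satisfy (2), and let $R\ge13\sqrt k$. In each layer, draw independent standard Gaussian matrices $U_l$ and $V_l$ with $R$ columns. Then*
$$\mathbb E\inf_{A,B}f\big((W_l+U_lB_l+A_lV_l^\top)_{l\le L}\big)\le f(W)-\tfrac14\big\langle G,(H+6\tau I)^{-1}G\big\rangle .$$

*Proof.* See Appendix A.6. ∎

For a quadratic loss, each such round is a linear least-squares problem, and its update has rank at most $2R$ in each layer. For one layer with a power-law spectrum and $13\le R\le n/4$, the expected loss falls by a constant factor every $O((n/R)^{2\alpha})$ rounds. By Theorem 3(ii), no selection rule improves this order in the worst case. This is consistent with the finding of Hameed et al. (2024) that random selection is competitive.

### 4.4 Limitations

Theorem 1 applies to a nonlinear network only through convex subsets of its sublevel sets or through a bound such as (1). Its constant comes from the majorizing measure theorem and has not been optimized, so it predicts a scaling law but not a practical rank. It does not bound the norm of the low-rank update. The allocation of ranks among layers is nonconstructive, and we do not analyze the memory needed to solve the program in Algorithm 1. Finally, Theorem 4 uses Gaussian factors, whereas the implementation of ROSA samples singular vectors of the weights.

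### 4.5 Conclusion & Future Work

We showed that, for convex losses, the rank needed for fine-tuning is at most a constant times the square root of the intrinsic dimension. The same theorem gives the worst-case exchange rate between rank and merge rounds under power-law curvature. It remains open to find the best constant in Theorem 1, and to identify nonconvex network losses for which its conclusion holds.

## Appendix A: Theorem Proofs

Besides the minimax theorem and Kakutani's fixed-point theorem, we use three classical facts. Let $\mathcal Y$ be a nonempty compact subset of the unit ball of $\mathbb R^D$, and put $w=\mathbb E\max_{Y\in\mathcal Y}\langle Y,\Gamma\rangle$.

**(F1) Gaussian concentration.** If $h$ is a $1$-Lipschitz function of a standard Gaussian vector and $t\ge0$, then each of the events $h\ge\mathbb Eh+t$ and $h\le\mathbb Eh-t$ has probability at most $e^{-t^2/2}$.

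**(F2) Gordon's inequality** (Gordon, 1985). If $\Phi$ is a standard Gaussian $D\times s$ matrix, then
$$\mathbb E\min_{\|x\|=1}\max_{Y\in\mathcal Y}\langle Y,\Phi x\rangle\ge w-\sqrt s .$$

**(F3) Majorizing measure theorem** (Talagrand, 2021). There are sets $\mathcal Y_i\subseteq\mathcal Y$ with $|\mathcal Y_i|\le2^{2^i}$ such that, for every $Y\in\mathcal Y$,
$$\sum_{i\ge0}2^{i/2}\operatorname{dist}(Y,\mathcal Y_i)\le C_0w .$$

We always take $\mathcal Y=\{Y\in K^*:\|Y\|\le1\}$, so that $w=w(K)$.

### A.1 Proof of Proposition 1

We may assume $w>\sqrt s$. It suffices to prove $p\le e^{-(w-\sqrt s)^2/2}$.

(a) Realize the subspace as the range of $\Phi$. The function $h(\Phi)=\min_{\|x\|=1}\max_{Y\in\mathcal Y}\langle Y,\Phi x\rangle$ is $1$-Lipschitz. If $\Phi z\in K$, then $z\ne0$, and the choice $x=-z/\|z\|$ shows that $h(\Phi)\le0$. Now apply (F2) and (F1).

(b) The function $h(\Gamma)=\max_{Y\in\mathcal Y}\langle Y,-\Gamma\rangle$ is $1$-Lipschitz and has mean $w$. If $\Delta+\sigma\Gamma\in K$, then $\langle Y,-\Gamma\rangle\le\langle Y,\Delta\rangle/\sigma\le\sqrt s$ for all $Y\in\mathcal Y$. Now apply (F1). ∎

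### A.2 Two lemmas on random sketches

**Lemma 1.** *Let $V$ be a standard Gaussian matrix with $j\ge1$ columns. Every matrix $Y$ of compatible size satisfies $\mathbb E\|YV\|_*\le j\|Y\|$. If moreover $j\|Y\|_{\rm op}^2\le\|Y\|^2$, then $\mathbb E\|YV\|_*\ge j\|Y\|/\sqrt3$.*

*Proof.* Assume $y=\|Y\|>0$. Let $\Sigma=Y^\top Y$, and let $s_1,\dots,s_j$ be the singular values of $YV$, padded with zeros if necessary. We have $\mathbb E\sum_a s_a^2=jy^2$, which gives the upper bound by Cauchy–Schwarz.

For the lower bound, note that $\operatorname{tr}\Sigma^2\le\|Y\|_{\rm op}^2\,y^2\le y^4/j$. Writing $v_a$ for the columns of $V$, we get
$$\mathbb E\sum_a s_a^4=\sum_{a,b}\mathbb E(v_a^\top\Sigma v_b)^2=jy^4+j(j+1)\operatorname{tr}\Sigma^2\le3jy^4 .$$
Hölder's inequality gives $\mathbb E\sum s_a^2\le(\mathbb E\sum s_a)^{2/3}(\mathbb E\sum s_a^4)^{1/3}$. Hence
$$\mathbb E\sum_a s_a\ge\frac{(jy^2)^{3/2}}{(3jy^4)^{1/2}}=\frac{jy}{\sqrt3}.\qquad∎$$

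For each layer, let $v_{l,1},v_{l,2},\dots\in\mathbb R^{n_l}$ be standard Gaussian vectors, all independent. For a vector $j=(j_1,\dots,j_L)$ of nonnegative integers, define
$$F_j(Y)=\sum_{l=1}^L\big\|Y_l\,[v_{l,1},\dots,v_{l,j_l}]\big\|_*,\qquad \bar F_j(Y)=\mathbb EF_j(Y).$$
Layers with $j_l=0$ contribute zero.

**Lemma 2.** *With probability at least $0.99$, simultaneously for all $j$ and all $Y\in K^*$,*
$$F_j(Y)\ge\bar F_j(Y)-\Big(\frac{\|j\|}{20}+C_1\big(w+\sqrt L\big)\Big)\|Y\| .$$

*Proof.* Both $F_j$ and $\bar F_j$ are seminorms. By homogeneity, it suffices to prove the inequality for $Y\in\mathcal Y$ with the final factor $\|Y\|$ replaced by $1$.

Lemma 1 and Cauchy–Schwarz give $\bar F_j(Y)\le\|j\|\|Y\|$. Since $\|AB\|_*\le\|A\|\|B\|$, the value $F_j(Y)$ is a $\|Y\|$-Lipschitz function of the Gaussian vectors.

Fix $j$ and define $u>0$ by $u^2=10^{-4}\|j\|^2+bL$, where $b\ge1$ is an absolute constant chosen below. Let $i_0$ be the least integer with $2^{i_0}\ge u^2$, so that $2^{i_0}\le2u^2$. With the sets from (F3), consider the inequalities
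$$F_j(Y)\ge\bar F_j(Y)-3\cdot2^{i_0/2}\qquad(Y\in\mathcal Y_{i_0}), \tag{3}$$
$$F_j(Y-Y')\le\big(\|j\|+3\cdot2^{i/2}\big)\|Y-Y'\|\qquad(i>i_0,\ Y\in\mathcal Y_i,\ Y'\in\mathcal Y_{i-1}). \tag{4}$$
Each level $i\ge i_0$ contributes at most $2^{2^{i+1}}$ inequalities. By (F1), each of these fails with probability at most $e^{-4.5\cdot2^i}$. The total failure probability for this $j$ is therefore at most $\sum_{i\ge i_0}e^{-3\cdot2^i}\le e^{-2u^2}$. Summing over $j$ gives
$$\Big(e^{-2b}\sum_{t\ge0}e^{-2\cdot10^{-4}t^2}\Big)^L,$$
which is at most $0.01$ when $b$ is large enough.

Assume now that (3) and (4) hold for all $j$. Fix $Y\in\mathcal Y$, and let $\pi_i$ be a nearest point to $Y$ in $\mathcal Y_i$. By (F3), $\pi_i\to Y$. For $i\ge i_0$ we have $\|j\|\le100u\le100\cdot2^{i/2}$. Hence (4) and (F3) give
$$F_j(Y-\pi_{i_0})\le103\sum_{i>i_0}2^{i/2}\|\pi_i-\pi_{i-1}\|\le103(1+\sqrt2)\,C_0w .$$
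Likewise, $\bar F_j(Y-\pi_{i_0})\le\|j\|\,\|Y-\pi_{i_0}\|\le100\,C_0w$. Applying (3) at $\pi_{i_0}$ and the triangle inequality for both seminorms, we obtain
$$F_j(Y)\ge\bar F_j(Y)-3\cdot2^{i_0/2}-Cw .$$
Finally, $3\cdot2^{i_0/2}\le5u\le\|j\|/20+5\sqrt{bL}$. ∎

### A.3 Proof of Theorem 1

**Step 1: reduction to a compact set.** Let $K_t$ be the convex hull of the first $t$ points of a dense sequence in $K$. The compact sets $\{Y\in K_t^*:\|Y\|\le1\}$ decrease to $\mathcal Y$. By dominated convergence, $w(K_t)\to w(K)$. Replacing $K$ by some $K_t$ with $w(K_t)\le w(K)+1$, we may assume that $K$ is compact. Fix vectors $v_{l,i}$ for which the conclusion of Lemma 2 holds.

**Step 2: an equilibrium.** Put $\bar n=\max_l n_l$ and $\beta=1+\sqrt{\bar n}\,\max_{l,\ i\le\bar n}\|v_{l,i}\|$. For $y\in[0,\bar n]^L$, let $\mathcal B(y)$ be the set of $Y\in\mathcal W$ that satisfy, for all $l$ and all $1\le i\le\bar n$,
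$$\|Y_l\|_{\rm op}\le\sqrt{\max(1,y_l)},\qquad\|Y_lv_{l,i}\|\le\beta\max(0,\,i-y_l). \tag{5}$$
This set is compact and convex, and it contains $0$. It is contained in
$$\mathcal D=\{Y:\|Y_l\|_{\rm op}\le\sqrt{\bar n}\ \text{ for all }l\}.$$
For $i\le y_l$, the second constraint in (5) says that $Y_lv_{l,i}=0$. For $i\ge y_l+1$, it holds strictly throughout $\mathcal D$, by the choice of $\beta$.

The correspondence $\mathcal B$ has a closed graph. It is also lower semicontinuous. Indeed, let $y^t\to y$ and $Y\in\mathcal B(y)$. A constraint whose right side vanishes at $y$ is satisfied by every multiple of $Y$. The finitely many other right sides converge to positive limits. Hence $c_tY\in\mathcal B(y^t)$ for some scalars $c_t\to1$.

For $Y\in\mathcal D$, the vector $y(Y)=(\|Y_1\|,\dots,\|Y_L\|)$ lies in $[0,\bar n]^L$. As in the equilibrium argument of Debreu (1952), consider the correspondence on $\mathcal D\times K$ given by
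$$(Y,Z)\ \mapsto\ \operatorname*{arg\,max}_{Y'\in\mathcal B(y(Y))}\langle Y',Z\rangle\ \times\ \operatorname*{arg\,min}_{Z'\in K}\langle Y,Z'\rangle .$$
Its values are nonempty and convex. Its graph is closed by the two continuity properties of $\mathcal B$. Kakutani's theorem therefore gives a fixed point $(Y,Z)$. From now on, write $y_l=\|Y_l\|$.

Since $0\in\mathcal B(y)$, we have $\langle Y,Z\rangle\ge0$. Since $Z$ minimizes $\langle Y,\cdot\rangle$ over $K$, it follows that $Y\in K^*$.

**Step 3: the certificate is small.** Let $j_l=\lfloor y_l\rfloor$. By (5), $F_j(Y)=0$. If $j_l\ge1$, then (5) also gives $j_l\|Y_l\|_{\rm op}^2\le y_l^2$, so the lower bound of Lemma 1 applies to layer $l$. For every $l$ we have $j_ly_l\ge(y_l^2-1)/2$. Thus
$$\bar F_j(Y)\ge\frac1{\sqrt3}\sum_lj_ly_l\ge\frac{\|Y\|^2-L}{2\sqrt3}.$$
Lemma 2 holds for all $j$ and all $Y\in K^*$ at once, so it applies to this pair. Using $\|j\|\le\|Y\|$, we get
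$$\frac{\|Y\|^2-L}{2\sqrt3}\le\frac{\|Y\|^2}{20}+C_1\big(w+\sqrt L\big)\|Y\| .$$
Since $1/(2\sqrt3)-1/20>1/5$, this implies
$$\|Y\|\le C_2\big(w+\sqrt L\big). \tag{6}$$

**Step 4: a small certificate forces low rank.** Fix a layer $l$ and put $\theta=\sqrt{\max(1,y_l)}$. At most $y_l^2/\theta^2\le y_l$ singular values of $Y_l$ are equal to $\theta$. Let $S_{\rm left}$ be the span of their left singular vectors. Let $S_{\rm right}$ be the span of their right singular vectors together with the vectors $v_{l,i}$ for $i<y_l+1$. Then
$$\dim S_{\rm left}\le y_l,\qquad\dim S_{\rm right}\le2y_l+1 .$$

Take $a\perp S_{\rm left}$ and $b\perp S_{\rm right}$. For small $\epsilon>0$, replacing $Y_l$ by $Y_l\pm\epsilon ab^\top$ keeps $Y$ in $\mathcal B(y)$, for the following reasons.

- The constraints with $i<y_l+1$ are unchanged, because $b\perp v_{l,i}$.
- The constraints with $i\ge y_l+1$ hold strictly at $Y$.
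- The perturbation is orthogonal on both sides to the singular vectors with singular value $\theta$, and the remaining part of $Y_l$ has operator norm strictly below $\theta$.

Since $Y$ maximizes $\langle\cdot,Z\rangle$ over $\mathcal B(y)$, we conclude that $a^\top Z_lb=0$. So $Z_l$ maps $S_{\rm right}^\perp$ into $S_{\rm left}$, and $\operatorname{rank}(Z_l)\le3y_l+1$. By (6),
$$\sum_l\operatorname{rank}(Z_l)^2\le18\|Y\|^2+2L\le C(w^2+L).\qquad∎$$

### A.4 Proof of Theorem 2

Assume the conclusion of Lemma 2 with $L=1$, where the columns of $V$ are the first $R$ Gaussian vectors. Let $(A,M)$ be optimal, and put $\gamma=\|M\|_*$. Let $P$ project onto the orthogonal complement of the range of $V$, and let
$$\mathcal B=\{Y:YV=0,\ \|Y\|_{\rm op}\le1\}.$$

For a given $Z$, the least nuclear norm of $Z-A'V^\top$ over all $A'$ is $\|ZP\|_*=\max_{Y\in\mathcal B}\langle Y,Z\rangle$. Therefore $\gamma=\inf_{Z\in K}\max_{Y\in\mathcal B}\langle Y,Z\rangle$. Both sets are convex and $\mathcal B$ is compact, so the minimax theorem gives $Y\in\mathcal B$ with $\langle Y,Z\rangle\ge\gamma$ for all $Z\in K$. In particular, $Y\in K^*$.

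Taking $Z=AV^\top+M$ gives $\langle Y,M\rangle\ge\|M\|_*$. Since $\|Y\|_{\rm op}\le1$, this forces $a^\top Yb=1$ for each pair of singular vectors $(a,b)$ of $M$ with nonzero singular value. The matrices $ab^\top$ are orthonormal, so $\|Y\|^2\ge\operatorname{rank}(M)$.

Suppose that $\operatorname{rank}(M)\ge R$. Then $Y\ne0$ and $R\|Y\|_{\rm op}^2\le\|Y\|^2$. Lemmas 1 and 2 give
$$0=\|YV\|_*\ge\Big(\frac R{\sqrt3}-\frac R{20}-C_1(w+1)\Big)\|Y\| .$$
The right side is positive when $R\ge2C_1(w+1)$, which is a contradiction. ∎

### A.5 Proof of Theorem 3

**(i)** We may assume $G\ne0$. Put $\Delta=-(H+\tau I)^{-1}G$. Let $\mathcal F$ be the subspace orthogonal to $G+H\Delta$ and to the top $k$ eigenvectors of $H$. Define the convex set
$$K=\{\Delta+N:\ N\in\mathcal F,\ \|N\|_H^2\le\tau\|\Delta\|^2\}.$$
For $Z=\Delta+N\in K$, the terms linear in $N$ cancel, so
$$\langle G,Z\rangle+\tfrac12\|Z\|_H^2\le\langle G,\Delta\rangle+\tfrac12\langle\Delta,(H+\tau I)\Delta\rangle=-\tfrac12\langle G,(H+\tau I)^{-1}G\rangle .$$
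By (1), every point of $K$ achieves the claimed decrease. It remains to bound $w(K)$.

Let $Y\in K^*$ with $\|Y\|\le1$. For each admissible $N$ we have $\Delta-N\in K$, and hence $\langle Y,N\rangle\le\|\Delta\|$. By scaling, $\langle Y,N\rangle\le\|N\|_H/\sqrt\tau$ for all $N\in\mathcal F$. Let $\Pi$ project onto $\mathcal F$, which has codimension at most $k+1$. By (2), $\mathbb E\|\Pi\Gamma\|_H^2\le\sum_{j>k}\lambda_j\le k\tau$. Therefore
$$w(K)\le\mathbb E\|\Gamma-\Pi\Gamma\|+\frac{\mathbb E\|\Pi\Gamma\|_H}{\sqrt\tau}\le\sqrt{k+1}+\sqrt k .$$
Theorem 1 now gives the required update.

For the quadratic loss, $f(W)=\frac12\langle G,H^{-1}G\rangle$ and $(H+\tau I)^{-1}\succeq\frac{\mu}{\mu+\tau}H^{-1}$. Each exact round therefore multiplies the loss by at most $1-\mu/(\mu+\tau)$, which gives the bound on the number of rounds.

**(ii)** Let $\mathcal C$ be the space of updates supported on the leading $2R\times2R$ block of each layer. Its dimension is $d=4LR^2$. Let $J\in\mathcal C$ be the unit vector whose blocks all equal $I_{2R}/\sqrt{2LR}$. Choose $H$ to have eigenvalue $\mu$ on $J$, eigenvalues $\lambda_1,\dots,\lambda_{d-1}$ on $\mathcal C\cap J^\perp$, and the remaining eigenvalues on $\mathcal C^\perp$. Start at $W^{(0)}=W^\star+J$, where the loss is $\mu/2$.

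Let $Z$ have total rank at most $LR$, and let $Z^{\mathcal C}$ be its projection onto $\mathcal C$. The blocks of $Z^{\mathcal C}$ have at most $LR$ nonzero singular values in total. Cauchy–Schwarz gives $\langle J,Z\rangle^2\le\frac12\|Z^{\mathcal C}\|^2$. Hence
$$\|Z\|_H^2\ge\lambda_d\big(\|Z^{\mathcal C}\|^2-\langle J,Z\rangle^2\big)\ge\lambda_d\langle J,Z\rangle^2 .$$

Expanding $f$ around $W^{(t+1)}$ gives
$$f(W^{(t)})-f(W^{(t+1)})=\tfrac12\|Z^{(t)}\|_H^2-\langle\nabla f(W^{(t+1)}),Z^{(t)}\rangle\ge\tfrac12\|Z^{(t)}\|_H^2 .$$
Summing over $t$, we obtain $\sum_t\langle J,Z^{(t)}\rangle^2\le\mu/\lambda_d$.

If $f(W^{(T)})\le\mu/8$, then $|\langle J,W^{(T)}-W^\star\rangle|\le1/2$. This inner product starts at $1$, so
$$\frac12\le\sum_{t<T}|\langle J,Z^{(t)}\rangle|\le\sqrt{T\mu/\lambda_d}.$$
Thus $T\ge\lambda_d/(4\mu)$. ∎

### A.6 Proof of Theorem 4

By stacking the layers and extending $H$ and $G$ by zero, we may assume $L=1$. Put $q=\lfloor R/2\rfloor$, so that $q\ge6$ and $(q+1)^2\ge40k$. Let $U',V'$ consist of the first $q$ columns of $U,V$, and let $U'',V''$ consist of the next $q$ columns.

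Let $\mathcal T'$ be the space of matrices $U'B+AV'^\top$. Let $\Lambda X$ be the minimum-norm minimizer of $\|X-Z\|_H$ over $Z\in\mathcal T'$. The map $\Lambda$ is linear, so $\langle X,SX\rangle=\|X-\Lambda X\|_H^2$ defines a positive semidefinite operator $S$. Both $\Lambda$ and $S$ depend only on $U'$ and $V'$. Put $\nu=(q+1)^2\tau$.

**Step 1: $\operatorname{tr}S\le\nu$ with probability at least $1/2$.** Let $u_1,\dots,u_q$ and $v_1,\dots,v_q$ be the columns of $U'$ and $V'$, and draw fresh Gaussian vectors $u_0,v_0$. Consider the matrices $X_{ab}=u_av_b^\top$ for $0\le a,b\le q$. All of them except possibly $X_{00}$ lie in $\mathcal T'$.

Let $\Psi$ be their Gram matrix for the form $\langle\cdot,H\cdot\rangle$. By the Schur complement formula, the diagonal entry of $\Psi(\Psi+\nu I)^{-1}$ at the index $(0,0)$ equals $z/(z+\nu)$, where
$$z=\min_{x}\Big(\Big\|X_{00}-\sum_{(a,b)\ne(0,0)}x_{ab}X_{ab}\Big\|_H^2+\nu\|x\|^2\Big)\ \ge\ \langle X_{00},SX_{00}\rangle .$$
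This is the usual leave-one-out identity for ridge leverage scores.

Permuting the $u_a$ and the $v_b$ shows that all $(q+1)^2$ diagonal entries have the same expectation. The nonzero eigenvalues of $\Psi$ are those of $\sum_{a,b}(H^{1/2}X_{ab})\otimes(H^{1/2}X_{ab})$, whose mean is $(q+1)^2H$. The function $M\mapsto\operatorname{tr}M(M+\nu I)^{-1}$ is concave on positive semidefinite operators. With $\xi=\langle X_{00},SX_{00}\rangle/\nu$, Jensen's inequality and (2) therefore give
$$\mathbb E\frac{\xi}{1+\xi}\le\frac1{(q+1)^2}\sum_j\frac{\lambda_j}{\lambda_j+\tau}\le\frac{2k}{(q+1)^2}\le\frac1{20}. \tag{7}$$

Now condition on $S$ and put $t=\operatorname{tr}S/\nu$, so that $\mathbb E[\xi\mid S]=t$. The second moment of a positive semidefinite Gaussian quadratic form is at most three times its squared mean. Applying this first to $u_0$ and then to $v_0$ gives $\mathbb E[\xi^2\mid S]\le9t^2$. If $t\ge1$, Cauchy–Schwarz yields
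$$\mathbb E\Big[\frac\xi{1+\xi}\,\Big|\,S\Big]\ge\frac{t^2}{t+9t^2}\ge\frac1{10}.$$
Comparing with (7), we conclude that $\Pr(t\ge1)\le1/2$.

**Step 2: an unbiased update with small variance.** Condition on $U',V'$ with $\operatorname{tr}S\le\nu$. Define
$$\Delta=-(H+6\tau I)^{-1}G,\qquad P=I-\frac{U''U''^\top}q,\qquad Q=I-\frac{V''V''^\top}q,\qquad N=P\Delta Q .$$
Since $\Delta-N=(I-P)\Delta+P\Delta(I-Q)$, the matrix $Z=\Delta-N+\Lambda N$ has the form $UB+AV^\top$. The matrices $P$ and $Q$ are independent and centered, so $\mathbb EZ=\Delta$.

For every fixed square matrix $M$ we have $\mathbb E(\operatorname{tr}PM)^2\le2\|M\|^2/q$, and the same holds for $Q$. Applying this to $P$, and then to $Q$ for each entry of $\Delta QY^\top$, we get for every $Y$
$$\mathbb E\langle Y,N\rangle^2\le\frac2q\,\mathbb E\|\Delta QY^\top\|^2\le\frac4{q^2}\|\Delta\|^2\|Y\|^2 .$$
Expanding $S$ in an eigenbasis gives
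$$\mathbb E\|Z-\Delta\|_H^2=\mathbb E\langle N,SN\rangle\le\frac{4(q+1)^2}{q^2}\,\tau\|\Delta\|^2\le6\tau\|\Delta\|^2 .$$
Consequently,
$$\mathbb E\Big[\langle G,Z\rangle+\tfrac12\|Z\|_H^2\Big]\le\langle G,\Delta\rangle+\tfrac12\langle\Delta,(H+6\tau I)\Delta\rangle=-\tfrac12\langle G,(H+6\tau I)^{-1}G\rangle .$$
When $\operatorname{tr}S>\nu$, take $Z=0$. The first case has probability at least $1/2$ by Step 1, so the theorem follows from (1). ∎
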